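\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Differentially Private Multi-party Computation Beyond Bits:\\
Undecidability of Optimality and the Price of Non-Interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
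\maketitle

\begin{abstract}
Several parties communicate in public, each keeping its own input differentially private, and an observer uses the transcript to compute a function of the inputs. Kairouz, Oh and Viswanath proved that for one-bit inputs non-interactive randomized response is exactly optimal for every task, and they left larger inputs open. We show that an exact solution is impossible as soon as the inputs take three values. For a fixed number of parties and any fixed privacy level $\eps>0$ with $e^\eps$ rational, it is undecidable, given a finite table of accuracies, whether randomized response is optimal. It is also undecidable whether interaction helps at all, and the number of messages needed before it helps has no computable bound. We then determine what remains of the one-bit theorem. For inputs with $d$ values and $\eps\le1$, a single non-interactive protocol with privacy level $\ln(1+O(\eps\sqrt d+\eps^2d))$ simulates every $\eps$-private interactive protocol exactly, for any number of parties and rounds. This bound is optimal up to the constant, even among protocols designed for one task.
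\end{abstract}

\section{Introduction}
\label{sec:intro}

In multi-party computation, parties who do not trust each other exchange messages in order to compute a function of their data. When the function value itself may be revealing, it is natural to require differential privacy \cite{DMNS06}: the transcript should say little about any one input, even to someone who knows all the others. This requirement forces errors. The basic design problem is to find the most accurate protocol at a given level of privacy.

Two cases of this problem have exact solutions. With one party and any finite alphabet, the best mechanism is given by a finite linear program \cite{KOV14b}. With any number of parties who hold one bit each, Kairouz, Oh and Viswanath \cite{KOV14a} showed that the same protocol is best for every task: each party announces a noisy copy of its bit, once. Their first open question is what happens for larger inputs. They gave examples in which interaction improves on randomized response. One could still hope for a common extension of the two solved cases, such as a finite list of extremal protocols, a larger linear program, or a test that recognizes the tasks for which interaction is useless.

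We study this question in the standard local model, where each party protects its whole input. Our first result rules out all such extensions at the smallest possible alphabet:
\begin{quote}
{\em with three-valued inputs, it is undecidable whether interaction helps.}
\end{quote}
The number of parties, the alphabets and the privacy level are all fixed. An instance is only a table of rational numbers, of fixed dimensions, that scores each decision on each input.

Our second result is positive. The one-bit theorem says that one non-interactive protocol can replace all interactive ones. This remains true for every alphabet size $d$ if the replacement is allowed a larger privacy parameter, and we find the optimal increase up to constants. In the high privacy regime,
\begin{quote}
{\em interaction is worth a factor $\Theta(\sqrt d)$ in $\eps$,}
\end{quote}
however many parties and rounds there are. The argument of \cite{KOV14a}, applied with $d$-ary randomized response, gives the factor $d-1$.

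Both proofs concern the polytope of posterior distributions that privacy allows. For a bit it is a segment, and each of its points is a mixture of the corners in only one way. For three values it is a hexagon, whose diagonals cross. We show that an additional party can test whether a posterior lies at such a crossing. Repeating the construction gives tests for all rational points of a triangle, and these are enough to make a group of parties verify a solution of Post's correspondence problem. For the positive result, we replace the unique mixture by a family of mixtures that depends concavely on the posterior. The family is built on a Euclidean ball, with constants that do not depend on the dimension.

\bigskip\noindent
{\bf Related Work.}
The closest work is \cite{KOV14a}, which generalizes the exact tradeoffs for two-party AND and XOR in \cite{GMPS13}. Brenner and Nissim \cite{BN10} showed that universally optimal mechanisms usually do not exist, but in their setting each finite task is still solved by a linear program. Checking whether a given {\em program} is differentially private is undecidable \cite{BCJSV20}. Our instances contain no program, and privacy of any given finite protocol is easy to check.

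Interaction is known to reduce the number of users needed for some locally private tasks, sometimes exponentially \cite{KLNRS11,JMNR19,JMR20}. The general simulation in \cite{JMNR19} turns a fully interactive protocol into a sequentially interactive one. It needs additional users with identically distributed data, and its cost depends on the sum of the privacy levels of a user's messages. Our simulation is non-interactive, keeps the same parties, and is exact on every input. Vadhan and Wang \cite{VW21} simulate interactive mechanisms from randomized response on one pair of inputs at a time, which corresponds to $d=2$. The mechanism we use is a variant of subset selection \cite{YB18}; its universality is what is new. Our matching lower bound follows the familiar idea of choosing the query after the data has been released \cite{DMNS06,KLNRS11}.

The description of conversations by martingales and separately concave functions is due to Aumann and Hart \cite{AH86}; see \cite{MI13} for its use in information theory. Separately convex hulls of finite sets have finite descriptions when the variables are scalars, and in certain extensions of that case \cite{MP98,MR25,BKMN26}. Basu, Khorasgani, Maji and Nguyen apply this geometry to two-party secure function evaluation. They show that the round complexity is unbounded for fixed alphabets \cite{BKMN23}, and they present a decision procedure for secure computability \cite{BKMN25}. Our problem is an optimization over many parties whose feasible region is fixed by differential privacy, and we use none of these results. Three of our ingredients are borrowed. The four-step cycle in Section \ref{sec:post} is Tartar's square \cite{Tar93}. Encoding Post's problem by affine contractions and a quadratic threshold is standard \cite{Dub93,BC03}. Iterated intersections of segments have been studied in discrete geometry \cite{GK08}.

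\section{Problem formulation}
\label{sec:model}

There are $k$ parties, and party $i$ holds $x_i\in[d]=\{1,\dots,d\}$. A {\em protocol} is a sequence of broadcast messages, of bounded length and over finite alphabets. The earlier messages determine who speaks next. The speaker may use its input, its private coins and the earlier messages. Write $\tau$ for the transcript and $\lambda=e^\eps>1$. The protocol is {\em $\eps$-private} if
\[
\prob(\tau\,|\,x_i,x_{-i})\;\le\;\lambda\,\prob(\tau\,|\,x_i',x_{-i})
\qquad\text{for all } i,\ x_i,\ x_i',\ x_{-i},\ \tau .
\]
It is {\em non-interactive} if each party sends one message, which does not depend on the other messages.

A task is a finite set $\cY$ of decisions and a {\em table} $w:[d]^k\times\cY\to\reals$. The table combines the function and the accuracy measure of \cite{KOV14a}. The {\em accuracy} of a protocol is $\E\,w(x,\hat y(\tau))$, where $x$ is uniform and $\hat y$ is the observer's best decision rule. Other priors can be absorbed into $w$. An $\eps$-private protocol is {\em optimal} if no $\eps$-private protocol is more accurate. Shared randomness does not improve the accuracy of non-interactive protocols, since it can be fixed to its best value.

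\bigskip\noindent
{\bf Randomized response.}
Randomized response \cite{War65} reports a bit correctly with probability $\lambda/(1+\lambda)$ and flips it otherwise. For $d\ge3$, let RR be the protocol in which every party does this with the bit $\ind(x_i\ge3)$. It will serve as a concrete non-interactive benchmark.

\bigskip\noindent
{\bf Accuracy maximization.}
Let $o$ be the uniform distribution on $[d]$, and let
\[
K=\{\text{distributions $p$ on } [d]\;:\;p(a)\le\lambda\,p(a')\text{ for all }a,a'\}.
\]
A {\em splitting tree} is a finite rooted tree with probabilities on its edges and labels $(p_1,\dots,p_k)\in K^k$ on its nodes. At each inner node, the children agree with the node in all coordinates except one, say $i$, and the mean of their $i$-th coordinates is $p_i$.

Private protocols correspond to splitting trees rooted at $(o,\dots,o)$. Indeed, the probability of a partial transcript is a product of one factor for each party. Hence the posterior of $x$ is a product $p_1\otimes\dots\otimes p_k$, and a message changes only the speaker's factor, preserving its mean. Privacy says exactly that the leaves lie in $K^k$, and then so do the inner nodes. Conversely, party $i$ realizes a split $p_i=\sum_j\pi_jp^j$ by sending $j$ with probability $\pi_jp^j(x_i)/p_i(x_i)$.

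The accuracy is the expectation, at a random leaf, of
\begin{equation}
A(p_1,\dots,p_k)=\max_{y\in\cY}\sum_x w(x,y)\prod_ip_i(x_i).
\label{eq:A}
\end{equation}
This function is defined on all of $(\reals^d)^k$ and is convex in each argument. Call a function on $K^k$ {\em separately concave} if it is concave in each $p_i$. Induction on the tree shows that every such $\Phi$ satisfies
\begin{equation}
\E\,\Phi(\text{leaf})\;\le\;\Phi(\text{root}).
\label{eq:jensen}
\end{equation}
All our upper bounds for interactive protocols come from \eqref{eq:jensen}.

\section{Main Results}
\label{sec:main}

For $d=2$, a non-interactive protocol is optimal for every $k$, $\eps$ and $w$ \cite{KOV14a}. One more input value makes this property undecidable.

\begin{theorem}
\label{thm:undec}
There is an absolute constant $k$ such that the following holds for every $d\ge3$ and every $\eps>0$ with $e^\eps$ rational. Given a rational table $w$ for $k$ parties and $6^k$ decisions,
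\begin{enumerate}
\item[(a)] it is undecidable whether RR is optimal;
\item[(b)] it is undecidable whether some non-interactive protocol is optimal;
\item[(c)] no computable function of $w$ bounds the number of messages needed to beat all non-interactive protocols, among the tables for which this is possible.
\end{enumerate}
\end{theorem}

In particular, no algorithm can write the optimal accuracy as the value of a finite linear, semidefinite or polynomial program with rational data. The rank-one relaxation of \cite{KOV14a} reduces to a finite linear program over the corners of $K^k$, so it is not exact for $d=3$.

Universality, on the other hand, survives at a cost that we can determine.

\begin{theorem}
\label{thm:price}
There are absolute constants $c,C>0$ such that the following holds for all $d\ge2$ and $0<\eps\le1$. Put $\eta=\eps\sqrt d+\eps^2d$.
\begin{enumerate}
\item[(a)] There is an $\eps'$-private mechanism $Q$ on $[d]$, with $e^{\eps'}\le1+C\eta$, that has the following property. For every $k$ and every $\eps$-private protocol, some randomized function of the independent reports $Q(x_1),\dots,Q(x_k)$ has exactly the distribution of the transcript, for every input $x$.
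\item[(b)] For some $k$ and some table, an $\eps$-private protocol is more accurate than every non-interactive $\eps'$-private protocol with $e^{\eps'}\le1+c\eta$.
\end{enumerate}
\end{theorem}

Because the simulation in (a) is exact, it preserves the average and worst-case accuracy of every party and of the observer at once.

\subsection{Proof of Theorem \ref{thm:undec}}

It suffices to treat $d=3$. For larger $d$, set $w=0$ outside $[3]^k$. A protocol on $[d]$ restricts to $[3]$, and a protocol on $[3]$ extends to $[d]$ by treating larger inputs as $3$. Accuracies are only multiplied by $(3/d)^k$.

The proof has three steps. We first replace tables by payoffs at the corners of $K^k$. We then show that payoffs may also be placed at rational points of a triangle inside $K$. Finally, we use such payoffs to encode an undecidable problem.

\subsubsection{From tables to games}

For $d=3$, $K$ is a hexagon. Its set of corners is $\cV=\{v_a,\bar v_a:a\in[3]\}$, where
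\[
v_3\propto(1,1,\lambda),\qquad \bar v_3\propto(\lambda,\lambda,1),
\]
and the other four are obtained by symmetry. Each diagonal $[v_a,\bar v_a]$ contains $o$. Under RR every posterior ends at $v_3$ or $\bar v_3$.

\begin{definition}
A {\em game} consists of finite sets $P_1,\dots,P_k$ with $\cV\subseteq P_i\subset K$ and a rational payoff $g$ on $\prod_iP_i$. A {\em play} is a splitting tree with all leaves in $\prod_iP_i$. The {\em value} is the supremum of $\E\,g(\text{\em leaf})$ over plays rooted at $(o,\dots,o)$. The game is {\em normal} if $g=0$ on $\{v_3,\bar v_3\}^k$.
\end{definition}

Suppose that all $P_i$ equal $\cV$. For $v\in\cV$, choose $\psi_v\in\mathbb Q^3$ with $\la\psi_v,v\ra=0$ and $\la\psi_v,v'\ra\ge1$ for the other corners $v'$. Take $\cY=\cV^k$ and
\begin{equation}
w(x,y)=g(y)-2\|g\|_\infty\sum_i\psi_{y_i}(x_i).
\label{eq:table}
\end{equation}
At a posterior $p\in\cV^k$ the decision $y=p$ is best, so $A(p)=g(p)$. Every splitting tree can be continued until its leaves lie in $\cV^k$. This does not lower the accuracy, since $A$ is convex in each argument. Hence {\em the supremum of the accuracy for \eqref{eq:table} is the value of the game}. If the game is normal, RR has accuracy $0$.

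\subsubsection{Payoffs inside the hexagon}

A {\em crossing} of a finite set $P\subset K$ is an interior point of $K$ that lies on two non-collinear segments with endpoints in $P$. A point is {\em constructible} if it can be reached from $\cV$ by adding crossings finitely many times. The next two lemmas are proved in Sections \ref{app:cross} and \ref{app:rational}.

\begin{lemma}
\label{lem:cross}
Suppose that a normal game has $P_1=P\cup\{z\}$, where $P\supseteq\cV$ and $z\notin P$ is a crossing of $P$. From its payoff one can compute a normal game of the same value, in which $P_1$ is replaced by $P$ and there is one additional party, whose set is $\cV$.
\end{lemma}

Let $e_1=(v_2+v_3)/2$, $e_2=(v_1+v_3)/2$ and $e_3=(v_1+v_2)/2$. In the construction we describe points of $K$ by their barycentric coordinates $(z_1,z_2,z_3)$ with respect to $e_1,e_2,e_3$. We write $(z_1:z_2:z_3)$ for the point obtained by scaling a triple to have sum one. Thus $o=(1:1:1)$.

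\begin{lemma}
\label{lem:rational}
Every point with nonnegative rational barycentric coordinates is constructible, by a sequence of steps that does not depend on $\lambda$.
\end{lemma}

\subsubsection{A game for Post's correspondence problem}
\label{sec:post}

We use the following classical fact. There are fixed pairs $(U_1,V_1),\dots,(U_m,V_m)$ of nonempty words over $\{1,2\}$ for which it is undecidable, given a further pair $(U_0,V_0)$, whether
\begin{equation}
U_0U_{i_1}\cdots U_{i_n}=V_0V_{i_1}\cdots V_{i_n}
\quad\text{for some $n\ge0$ and } \omega=(i_1,\dots,i_n)\in[m]^n.
\label{eq:pcp}
\end{equation}
This is the reduction to the modified Post correspondence problem in \cite[Chapter 8]{HU79}, applied to a fixed universal machine and written in a fixed-length binary code. In that reduction only the initial pair depends on the machine's input, and an accepting computation uses this pair only once.

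\begin{proposition}
\label{prop:game}
There are an integer $k_0$ and a finite set $P\supseteq\cV$, obtained from $\cV$ by successively adding crossings, with the following property. From $(U_0,V_0)$ one can compute a normal game on $P^{k_0}$ whose value is positive if \eqref{eq:pcp} holds, and zero otherwise. The numbers $k_0$ and $|P|$ do not depend on $\lambda$.
\end{proposition}

\noindent
{\bf Words as affine maps.}
Let $b=2^{16}$. For a word $U$ with digits $u_1,\dots,u_n$, put
\[
\phi_U(t)=\sum_{j=1}^n u_jb^{-j}+b^{-n}t .
\]
This maps $[0,1]$ into itself, and $\phi_{UV}=\phi_U\circ\phi_V$. For $0\le i\le m$, let $F_i:[0,1]^6\to[0,1]^6$ act on coordinate $j$ by the map $F_{i,j}$, where
\[
F_{i,1}=F_{i,4}=\phi_{U_i},\qquad F_{i,2}=F_{i,5}=\phi_{V_i},\qquad
F_{i,3}(t)=F_{i,6}(t)=b^{-|U_i|-|V_i|}\,t .
\]
Write $F_\omega=F_{i_1}\circ\dots\circ F_{i_n}$, and set
\[
\xi^\circ=(0,0,1,0,0,1),\qquad
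\alpha_0(\xi)=\xi_3\xi_6-(\xi_1-\xi_2)(\xi_4-\xi_5),\qquad
\alpha=\alpha_0\circ F_0 .
\]
If $U$ and $V$ are the two sides of \eqref{eq:pcp}, then
\[
\alpha(F_\omega(\xi^\circ))=b^{-2|U|-2|V|}-(\phi_U(0)-\phi_V(0))^2 .
\]
For $U\ne V$, the numbers $\phi_U(0)$ and $\phi_V(0)$ are distinct multiples of $b^{-|U|-|V|}$. Therefore
\begin{equation}
\alpha(F_\omega(\xi^\circ))>0\quad\Longleftrightarrow\quad \omega\text{ solves \eqref{eq:pcp}}.
\label{eq:threshold}
\end{equation}
Each coordinate is stored twice so that $\alpha$ is affine in each variable. For any function $\beta$ with this property, let $\hat\beta$ be the multilinear form on $(\reals^2)^6$ with $\hat\beta((1,\xi_1),\dots,(1,\xi_6))=\beta(\xi)$.

\bigskip\noindent
{\bf Controllers.}
The game has $2m+1$ parties called {\em controllers} and six called {\em registers}. The {\em level} of a controller at $z$ is $4(z_1-z_2)$. The points $o$, $v_3$ and $\bar v_3$ have level $0$, and the collinear points
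\[
q_\ell=\Big(\frac13+\frac\ell8,\ \frac13-\frac\ell8,\ \frac13\Big),\qquad \ell\in\{-1,0,1,2\},
\]
have level $\ell$. The {\em control} is the vector of all $2m+1$ levels.

We name some points of $\{0,1\}^{2m+1}$. The start $\sS$ is the zero vector. The hub $\sH$ has first coordinate $1$ and all others $0$. The other $2m$ coordinates form one pair for each $i\in[m]$. Changing the $i$-th pair of $\sH$ to $10$, $11$ or $01$ gives $\sA_i$, $\sB_i$ or $\sC_i$, respectively. The {\em edges} are
\[
\sS\to\sH\qquad\text{and}\qquad \sH\to\sA_i\to\sB_i\to\sC_i\to\sH\quad(i\in[m]).
\]
For any ordered pair $(c,c')$ of neighbors in $\{0,1\}^{2m+1}$, call $2c-c'$ its {\em exit}. Different ordered pairs have different exits. One controller can split the control $c$ evenly between $c'$ and the exit.

\bigskip\noindent
{\bf Registers.}
A register stores $t\in[0,1]$ as the point $\iota(t)=(2+t:1+t:1)$. Each edge assigns to register $j$ a segment, its {\em guard}, parametrized by $t\in[0,1]$:
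\begin{equation}
\begin{array}{l|l}
\text{edge}&\text{guard of register }j\\\hline
\sH\to\sA_i&(2+t\,:\,4+4F_{i,j}(t)\,:\,4)\\
\sA_i\to\sB_i&(2+t\,:\,1+t\,:\,4)\\
\sS\to\sH,\quad\sB_i\to\sC_i,\quad\sC_i\to\sH&(2+t\,:\,1+t\,:\,1)
\end{array}
\label{eq:guards}
\end{equation}
A register is read through one of the linear maps
\[
R_1z=(z_3,\;z_2-z_3),\qquad R_2z=(z_3/4,\;z_1-z_3/2),\qquad R_3z=(z_1-z_2,\;2z_2-z_1).
\]
Note that $R_ae_a=0$ for $a=1,2,3$. If $\mathbf z$ lists the positions of the six registers, $R_a\mathbf z$ lists their images.

\bigskip\noindent
{\bf Payoffs.}
Let $P$ consist of $\cV$, the points $e_a$ and $q_\ell$, the endpoints of all guards, and the intermediate points needed to construct these by Lemma \ref{lem:rational}. This set does not depend on $(U_0,V_0)$. The {\em reward} $r(\mathbf z)$ of an edge is $\hat\alpha(R_1\mathbf z)$ for $\sS\to\sH$, and $0$ for every other edge. With $k_0=2m+7$, define $g$ on $P^{k_0}$ as follows.
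\begin{enumerate}
\item[(G1)] If the control is $\sS$, the payoff is $0$.
\item[(G2)] If the control is $\sH$, $\sA_i$ or $\sB_i$, and some register is at $e_1$, $e_2$ or $e_3$ respectively, the payoff is $0$.
\item[(G3)] If the control is $\sH$ and each register $j$ is at $\iota(\xi_j^\circ)$, the payoff is $0$.
\item[(G4)] If the control is the exit of an edge, and each register is at an endpoint of its guard for that edge, the payoff is the reward of the edge.
\item[(G5)] In all other cases the payoff is $-M$.
\end{enumerate}
The integer $M$ is chosen below and does not depend on $(U_0,V_0)$. By (G1) the game is normal, so its value is at least $0$.

\bigskip\noindent
{\bf A solution gives positive value.}
Let $\omega=(i_1,\dots,i_n)$ solve \eqref{eq:pcp}. Put $\xi^{n}=\xi^\circ$ and $\xi^{s-1}=F_{i_s}(\xi^{s})$, so that $\alpha(\xi^0)>0$. Below, to {\em stop} means to split every register that is not in $P$ among the corners $\cV$.

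At $\sS$, each register $j$ splits $o$ between $\iota(\xi_j^0)$ and some other point of $K$. This is possible because $o$ is interior. If any register lands on the other point, stop with payoff $0$ by (G1). With positive probability none does.

Next, {\em traverse} the edge $\sS\to\sH$. This means splitting the control between the head of the edge and its exit and, at the exit, splitting each register between the endpoints of its guard. By (G4) and multilinearity, the expected payoff at this exit is a positive multiple of $\alpha(\xi^0)$.

Now suppose that the control is $\sH$ and the registers store $\xi^{s-1}$. Fix a register $j$, and put $i=i_s$, $t=\xi^s_j$ and $t'=F_{i,j}(t)=\xi_j^{s-1}$. Consider the moves
\[
\iota(t')=(8+4t':4+4t':4)\;\longrightarrow\;(2+t:4+4t':4)\;\longrightarrow\;(2+t:1+t:4)\;\longrightarrow\;\iota(t).
\]
The $a$-th move lowers the $a$-th entry only. So the old point lies between $e_a$ and the new point, and the register can split between these two.

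Make the first move in all registers and traverse $\sH\to\sA_i$. Make the second move and traverse $\sA_i\to\sB_i$. Make the third move and traverse $\sB_i\to\sC_i\to\sH$. If a register lands on $e_a$, stop with payoff $0$ by (G2). The registers lie in their guards at each traversal, so all exits give payoff $0$. The remaining branch is back at $\sH$ and stores $\xi^s$.

After $n$ cycles, stop with payoff $0$ by (G3). Only the first exit contributes, so the expected payoff is positive.

\bigskip\noindent
{\bf Without a solution the value is zero.}
Assume that \eqref{eq:pcp} fails. We construct a separately concave $\Phi\ge g$ that vanishes at the root. For $\xi\in[0,1]^6$ put
\[
\beta_\omega=b^{|\omega|}\,\alpha\circ F_\omega,\qquad
\Psi(\xi)=\max\Big\{0,\ \sup_\omega\beta_\omega(\xi)\Big\}.
\]
The empty sequence, statement \eqref{eq:threshold}, and the identity $\beta_{\omega i}=b\,\beta_\omega\circ F_i$ give, in this order,
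\begin{equation}
\Psi\ge\alpha,\qquad \Psi(\xi^\circ)=0,\qquad \Psi\ge b\,\Psi\circ F_i\quad(i\in[m]).
\label{eq:Psi}
\end{equation}

We need a bound on the coefficients of $\beta_\omega$. The polynomial $\alpha_0$ has five monomials, each with coefficient $\pm1$. After composition with $F_0\circ F_\omega$, each becomes $(a+s\xi_j)(a'+s'\xi_{j'})$ up to sign. Here all four constants are nonnegative, $a+s\le1$, $a'+s'\le1$, and $s,s'\le b^{-|\omega|}$. So the nonconstant coefficients of $\beta_\omega$ have absolute sum at most $10$.

Call $\omega$ {\em relevant} if $\beta_\omega$ is positive somewhere on $[0,1]^6$. Since also $\beta_\omega(\xi^\circ)\le0$, the constant coefficient of a relevant $\beta_\omega$ lies in $[-10,10]$. Therefore
\[
\hat\Psi=\sup\big(\{0\}\cup\{\hat\beta_\omega:\omega\text{ relevant}\}\big)
\]
is finite on $(\reals^2)^6$. On each bounded set it is bounded and Lipschitz, with constants independent of $(U_0,V_0)$. It is convex and positively homogeneous in each argument, and it vanishes if any argument is zero. For $\xi\in[0,1]^6$ it equals $\Psi(\xi)$ at $((1,\xi_1),\dots,(1,\xi_6))$.

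We now define a separately concave function $\Phi_c$ on $K^6$ for each integer control $c$. We proceed by the {\em depth} $D(c)=\sum_l\dist(c_l,\{0,1\})$.

\medskip
{\em Depth zero.} Put
\[
\Phi_{\sH}=-\hat\Psi(R_1\mathbf z),\quad
\Phi_{\sA_i}=-\tfrac18\hat\Psi(R_2\mathbf z),\quad
\Phi_{\sB_i}=-\tfrac14\hat\Psi(R_3\mathbf z),\quad
\Phi_{\sC_i}=-\tfrac12\hat\Psi(R_1\mathbf z),
\]
and $\Phi_c=0$ for all other $c\in\{0,1\}^{2m+1}$, including $\sS$. We claim that each edge $c\to c'$, with reward $r$, satisfies
\begin{equation}
r+\Phi_{c'}\le2\Phi_c\qquad\text{when all registers lie in their guards.}
\label{eq:edge}
\end{equation}
By homogeneity we may evaluate at the unscaled triples in \eqref{eq:guards}, with parameters $\xi\in[0,1]^6$.
\begin{itemize}
\item For $\sS\to\sH$, the claim reads $\alpha(\xi)-\Psi(\xi)\le0$.
\item For $\sH\to\sA_i$, register $j$ has images $(4,4F_{i,j}(\xi_j))$ under $R_1$ and $(1,\xi_j)$ under $R_2$. The claim reads $\Psi(\xi)\ge16\cdot4^6\,\Psi(F_i(\xi))$, and $16\cdot4^6=b$.
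\item For the other three edges, the maps used at both ends give $(1,\xi_j)$, and equality holds.
\end{itemize}
Thus \eqref{eq:edge} follows from \eqref{eq:Psi}.

\medskip
{\em Depth one.} Each such control is the exit of exactly one ordered pair $(c,c')$. If the pair is an edge, with reward $r$ and guards $I_1,\dots,I_6$, put
\[
\Phi_{2c-c'}(\mathbf z)=r(\mathbf z)-L\sum_{j=1}^6\dist(\mathbf z_j,I_j).
\]
Otherwise put $\Phi_{2c-c'}=-L$. Choose $L$, independently of $(U_0,V_0)$, to exceed all the values $|\Phi_{c'}-2\Phi_c|$ and all the Lipschitz constants of $r+\Phi_{c'}-2\Phi_c$ in a single register. Moving each register to the nearest point of its guard and applying \eqref{eq:edge} handles the edges. For all ordered pairs we obtain
\begin{equation}
\Phi_{2c-c'}+\Phi_{c'}\le2\Phi_c\qquad\text{on all of }K^6.
\label{eq:mid}
\end{equation}

\medskip
{\em Depth at least two.} Let $L'$ be a bound on $|\Phi_c|$ for $D(c)\le1$, again independent of $(U_0,V_0)$. Put $\Phi_c=-3^{D(c)-1}L'$ for $D(c)\ge2$.

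\medskip
For fixed $\mathbf z$, the array $\Phi_c(\mathbf z)$ is concave along every axis-parallel line of integer controls. At a point of depth zero this is \eqref{eq:mid}. At a point of depth $D\ge1$, the value is at least $-3^{D-1}L'$. One of its two neighbors on the line has depth $D+1$ and value $-3^DL'$, and the other has value at most $L'$. Concavity follows from $-3^D+1\le-2\cdot3^{D-1}$.

Extend the array to real controls by multilinear interpolation in each unit cube. Levels are affine in the controllers' positions, so this defines a separately concave function $\Phi$ on $K^{k_0}$. Levels are also bounded on $K$, so $|\Phi|$ has a bound independent of $(U_0,V_0)$. Let $M$ be such an integer bound.

Then $\Phi\ge g$. In case (G1) we have $\Phi_\sS=0$. Case (G2) follows from $R_ae_a=0$, and case (G3) from $\Psi(\xi^\circ)=0$. Cases (G4) and (G5) hold by construction. By \eqref{eq:jensen}, the value is at most $\Phi(o,\dots,o)=0$. This proves Proposition \ref{prop:game}.

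\subsubsection{Completing the proof}

Apply Lemma \ref{lem:cross} to remove the points of $P\setminus\cV$, in reverse order of construction, from each of the $k_0$ parties. The result is a normal game of the same value on $\cV^k$, where $k=k_0(|P|-5)$. Convert it into a table by \eqref{eq:table}. Then RR has accuracy $0$, and it is optimal exactly when \eqref{eq:pcp} fails. This proves (a).

For these tables, each of the following two questions is a first-order sentence over the reals with rational coefficients, and is therefore decidable \cite{Tar51}.
\begin{itemize}
\item {\em Does some non-interactive protocol have positive accuracy?} We may assume that each party's posterior ends in $\cV$. The protocol is then described by $k$ distributions on $\cV$ with mean $o$.
\item {\em Given $n$, does some protocol with at most $n$ messages have positive accuracy?} By Carath\'eodory's theorem, four children at each node suffice to preserve both the mean of the speaker's posterior and the mean accuracy. This leaves finitely many tree shapes, each with finitely many real parameters.
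\end{itemize}
If the first answer is yes, then \eqref{eq:pcp} holds. Otherwise RR is the best non-interactive protocol, and \eqref{eq:pcp} holds exactly when interaction helps. An algorithm for (b) would now decide \eqref{eq:pcp}. So would a computable bound as in (c), through the second question. This proves (b) and (c).

\subsection{Proof of Theorem \ref{thm:price}}

\subsubsection{Proof of the simulation}

The main step is the following lemma, which is proved in Section \ref{app:family}. Here $|\cdot|$ is the Euclidean norm and $\sigma$ is a vector of independent uniform signs.

\begin{lemma}
\label{lem:family}
For every $n$ there are probability measures $\mu_r$ on $[-16,16]^n$, indexed by $r\in\reals^n$ with $|r|\le1$, such that $\mu_r$ has mean $r$ and, for every convex $f:\reals^n\to\reals$,
\[
r\mapsto\int f\,d\mu_r\ \text{ is concave},\qquad\text{and}\qquad\int f\,d\mu_0\le\E f(16\sigma).
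\]
\end{lemma}

Let $\delta=\lambda-1\le2\eps$, and suppose first that $\delta\le1/32$. Put
\[
n=\min\{d,\lfloor(32\delta)^{-2}\rfloor\},\qquad \gamma=16\delta\sqrt n\le\tfrac12 .
\]
Let $S$ be a uniform $n$-element subset of $[d]$, and let $\sigma$ be uniform in $\{\pm1\}^S$. For $z\in\reals^S$, define $T_S(z)\in\reals^d$ by
\[
T_S(z)(a)=\frac{1-\gamma}{d}+\frac{\gamma}{n}\Big(1+\frac{z_a}{16}\Big)\quad(a\in S),\qquad
T_S(z)(a)=\frac{1-\gamma}{d}\quad(a\notin S).
\]
On input $a$, the mechanism $Q$ outputs $(S,\sigma)$ with probability $d\cdot\prob(S,\sigma)\,T_S(16\sigma)(a)$. These probabilities sum to one. Their ratios give
\[
e^{\eps'}\le1+\frac{2\gamma d}{(1-\gamma)n}\le1+\frac{64\,\delta d}{\sqrt n}=1+O(\eta).
\]

For $p\in K$, let $r(p,S)\in\reals^S$ have coordinates $16(d\,p(a)-1)/\gamma$. Since $|d\,p(a)-1|\le\delta$, we have $|r(p,S)|\le1$. Let $\nu_p$ be the law of $T_S(Z)$, where $Z$ has law $\mu_{r(p,S)}$ given $S$. Each $a$ belongs to $S$ with probability $n/d$, so $\nu_p$ has mean $p$.

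Fix any table, let $A$ be as in \eqref{eq:A}, and define
\[
\Phi(p_1,\dots,p_k)=\int A\;d\nu_{p_1}\cdots d\nu_{p_k}.
\]
Jensen's inequality in each argument gives $\Phi\ge A$. Integrating out all arguments but one leaves a convex function. Since $T_S$ and $r(\cdot,S)$ are affine, Lemma \ref{lem:family} shows that $\Phi$ is separately concave. By \eqref{eq:jensen} and the last assertion of the lemma, every $\eps$-private protocol has accuracy at most
\[
\Phi(o,\dots,o)\le\E\,A\big(T_{S_1}(16\sigma_1),\dots,T_{S_k}(16\sigma_k)\big),
\]
where the pairs $(S_i,\sigma_i)$ are independent and uniform. The right side is exactly the accuracy of the reports $Q(x_1),\dots,Q(x_k)$.

If $\delta>1/32$, let $Q$ be $d$-ary randomized response, in which the true value is $\lambda'=1+(d-1)\delta=1+O(\eta)$ times as likely as each other value. Its $d$ posteriors are the corners of the simplex
\[
\{p:\ p(a)\ge1/(1+(d-1)\lambda)\text{ for all }a\},
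\]
which contains $K$. Let $\nu_p$ be the unique distribution on these corners with mean $p$. It is affine in $p$, so the same comparison holds. This case is the argument of \cite{KOV14a}.

In both cases the reports are at least as accurate as the protocol for every table. Blackwell's theorem \cite{Bla53} says that if one finite experiment is at least as good as another in every finite decision problem, then the second is a randomized function of the first. This proves (a).

\subsubsection{Proof of the lower bound}

Take $k=dN+1$, and divide the first $dN$ parties into $d$ groups of size $N$. The table is zero unless, for each $a\in[d]$, all members of group $a$ hold the same value in $\{1,2\}$. In that case, read this value as a sign $\theta_a$, let $\bar\theta$ be the mean of the signs, and score the decision $y\in\{\pm1\}$ by $y(\theta_{x_k}-\bar\theta)$. We condition on this event, which rescales all accuracies equally. Then $\theta$ and $x_k$ are independent and uniform.

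In the interactive protocol, the first $dN$ parties apply randomized response to their signs. The last party estimates $\theta_{x_k}$ by a majority vote and applies randomized response to its estimate. With $\rho=(\lambda-1)/(\lambda+1)\ge\eps/3$, the score of its report tends to $\rho(1-1/d)$ as $N\to\infty$. So the accuracy exceeds $\rho/3$ for large $N$.

Now consider a non-interactive protocol with $e^{\eps'}=\lambda'$, and reveal $\theta$ to the observer. The posterior $p$ of $x_k$ is independent of $\theta$, so the accuracy is at most $\E|\la\theta,p-o\ra|\le\E|p-o|$. The numbers $d\,p(a)$ have mean $1$ and lie in $[1/\lambda',\lambda']$. Their variance $d\,|p-o|^2$ is therefore at most $(\lambda'-1)(1-1/\lambda')$. Accuracy $\rho/3$ thus requires $(\lambda'-1)^2/\lambda'\ge d\rho^2/9$, and hence
\[
\lambda'-1\ge\max\{\rho\sqrt d/3,\ \rho^2d/9\}.
\]
This proves (b).

\section{Discussion}
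\label{sec:discussion}

We close with the limits of these results and the questions they leave open.

\bigskip\noindent
{\bf The number of parties.}
The constant $k$ in Theorem \ref{thm:undec} is enormous, because each constructed point costs one party. One party gives a linear program \cite{KOV14b}. We do not know whether the problem is decidable for two parties with three-valued inputs.

\bigskip\noindent
{\bf Exact and approximate optimality.}
Theorem \ref{thm:undec} concerns exact optimality, as does \cite{KOV14a}. The gain of the protocol that we construct decreases exponentially with the length of the solution to \eqref{eq:pcp}. The theorem is therefore no obstacle to approximating the optimal accuracy.

\bigskip\noindent
{\bf Other privacy and accuracy criteria.}
The multi-bit examples in \cite{KOV14a} protect each bit of a party separately. That requirement gives a different polytope $K$, which we have not treated. Theorem \ref{thm:undec} also uses average accuracy and general tables. Its analogues for worst-case accuracy and for Boolean functions remain open.

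\bigskip\noindent
{\bf Efficient simulation.}
The mechanism in Theorem \ref{thm:price} is explicit, but the function that turns its reports into a transcript comes from Blackwell's theorem. It would be useful to compute this function in time polynomial in $d$ and in the running time of the protocol.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:cross}}
\label{app:cross}

Let $I$ and $J$ be the two segments through $z$. Write $q\in\cV$ for the final position of the new party. With $M$ to be chosen, define
\[
g'(p,q)=\begin{cases}
g(p)&\text{if } q\in\{v_3,\bar v_3\},\\
g(z,p_{-1})&\text{if $q=v_1$ and $p_1$ is an endpoint of $I$},\\
g(z,p_{-1})&\text{if $q=\bar v_1$ and $p_1$ is an endpoint of $J$},\\
-M&\text{otherwise.}
\end{cases}
\]
This game is normal.

Any play of the old game extends to the new one with the same payoff. At a leaf with $p_1\ne z$, the new party splits $o$ between $v_3$ and $\bar v_3$. At a leaf with $p_1=z$, it splits $o$ between $v_1$ and $\bar v_1$, and party $1$ then splits $z$ between the endpoints of $I$ or $J$, respectively. So the value does not decrease.

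For the converse, let $\Phi(p)$ be the supremum of the expected payoff over plays of the old game rooted at $p\in K^k$. This function is separately concave, is at least $g$ on $\prod_iP_i$, and satisfies $|\Phi|\le\|g\|_\infty$. The hexagon contains a disc of some radius $R>0$ about $z$. Concavity along rays from $z$ gives
\begin{equation}
\Phi(p)\ge\Phi(z,p_{-1})-\frac{2\|g\|_\infty}{R}\,|p_1-z|
\label{eq:lip}
\end{equation}
for $p_1$ in this disc. Outside the disc, \eqref{eq:lip} follows from the bound on $|\Phi|$. Since $I$ and $J$ are not collinear, there is also a constant $c_0>0$ such that
\begin{equation}
\dist(p_1,I)+\dist(p_1,J)\ge c_0|p_1-z|.
\label{eq:trans}
\end{equation}

For a distribution $q\in K$, let $h(q)=\frac{\lambda+2}{\lambda-1}(q(1)-q(2))$, which lies in $[-1,1]$. Then $h=0$ at $o$, $v_3$ and $\bar v_3$. Also $h(v_1)=1$ and $h(\bar v_1)=-\kappa$, where $\kappa=(\lambda+2)/(2\lambda+1)\in(0,1)$. Define
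\[
\Phi_1=\Phi(z,p_{-1})-L\dist(p_1,I),\qquad \Phi_0=\Phi(p),\qquad
\Phi_{-\kappa}=\Phi(z,p_{-1})-L\dist(p_1,J),\qquad \Phi_{-1}=-M.
\]
Each is separately concave in $p$. Define $\Phi_h$ for the other $h\in[-1,1]$ by linear interpolation.

Concavity in $h$ at $0$ means $(1+\kappa)\Phi_0\ge\kappa\Phi_1+\Phi_{-\kappa}$. By \eqref{eq:lip} and \eqref{eq:trans}, this holds when $L$ is a large enough multiple of $\|g\|_\infty$. If $M$ is a still larger multiple, then concavity also holds at $-\kappa$, and $\Phi_h\ge-M$ everywhere. Both multipliers can be taken to be integers that depend only on $K$, $I$ and $J$, so $g'$ is computable from $g$.

The function $(p,q)\mapsto\Phi_{h(q)}(p)$ is separately concave, is at least $g'$, and equals the old value at the root. By \eqref{eq:jensen}, the value does not increase.

\subsection{Proof of Lemma \ref{lem:rational}}
\label{app:rational}

As a distribution, $e_3$ is proportional to $(\lambda+1,\lambda+1,2)$. Since $1<(\lambda+1)/2<\lambda$, it is interior to $K$ and lies on $[v_3,\bar v_3]$. It also lies on $[v_1,v_2]$, so it is constructible. By symmetry the same holds for $e_1$ and $e_2$, and the whole triangle $e_1e_2e_3$ is interior to $K$.

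In barycentric coordinates, $v_3=(1,1,-1)$. For $a\ge0$ and $a'>0$, the segment from $(a:0:a')$ to $v_3$ crosses $[e_1,e_2]$ at $(a+a':a':0)$. Consider the pairs $(a,a')$ of coprime nonnegative integers for which all permutations of $(a:0:a')$ are constructible. This set contains $(0,1)$. By symmetry it is closed under swapping the two entries and under $(a,a')\mapsto(a+a',a')$. By Euclid's algorithm it contains all coprime pairs.

So every rational point on the boundary of the triangle is constructible. A rational interior point is the crossing of two segments that join corners of the triangle to rational points on the opposite sides. None of these steps depends on $\lambda$.

\subsection{Proof of Lemma \ref{lem:family}}
\label{app:family}

Let $\zeta_1,\dots,\zeta_n$ be independent and uniform on $[-1,1]$, and let $\chi_i=\frac32(1-\zeta_i^2)$. Then $\E\chi_i=1$ and $0\le\chi_i\le\frac32$. For $|q|\le1$, define $X(q)\in\reals^n$ by
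\[
X_i(q)=7\zeta_i+q_i\chi_i .
\]
For $|r|\le1$, put $t=(1+|r|^2)/2\in[\frac12,1]$ and $q=r/t$, so that $|q|\le1$. Let $\mu_r$ be the mixture that equals $X(q)$ with probability $t$ and $16\sigma$ otherwise. Its mean is $r$.

By mollification we may assume that $f$ is smooth. Subtracting its tangent plane at the origin affects neither assertion, so assume $f\ge0$ and $f(0)=0$. Put $B=\E f(16\sigma)$ and $G(q)=\E f(X(q))$. The function $G$ is convex.

A vector with independent centered coordinates in $[-16,16]$ is a conditional expectation of $16\sigma$. So the expectation of $f$ at such a vector is at most $B$. In particular,
\begin{equation}
G(0)=\E f(7\zeta)\le\tfrac7{16}\E f(16\zeta)\le B/2,
\label{eq:G0}
\end{equation}
which gives $\int f\,d\mu_0\le B$.

\bigskip\noindent
{\bf A pointwise bound.}
We claim that $f(8q)\le2B$ for $|q|\le1$. Let $z\mapsto\la\theta,z\ra-\theta_0$ be the tangent plane of $f$ at $8q$. Then $\theta_0\ge0$, since $f(0)=0$. Khintchine's inequality gives $\E|\la\theta,\sigma\ra|\ge|\theta|/2$. Hence
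\[
B\ge\E\big[(16\la\theta,\sigma\ra-\theta_0)\,\ind(\la\theta,\sigma\ra>0)\big]
\ge4|\theta|-\theta_0/2\ge f(8q)/2.
\]

\bigskip\noindent
{\bf A bound on the Hessian.}
Write $X=X(q)$ and $X+6\zeta=q+W$. The coordinates of $W$ are independent, centered, and at most $14$ in absolute value. So
\[
\E f(X+6\zeta)\le\tfrac18f(8q)+\tfrac78\E f(\tfrac87W)\le\tfrac98B .
\]
Convexity and $f\ge0$ now give $\E\la\zeta,\nabla f(X)\ra\le\frac3{16}B$. On the other hand, integration by parts in $\zeta_i$ gives
\[
\E[\zeta_i\,\partial_if(X)]
=\tfrac13\E\big[\chi_i(7-3q_i\zeta_i)\,\partial_{ii}f(X)\big]
\ge\tfrac89\E\big[\chi_i^2\,\partial_{ii}f(X)\big]
=\tfrac89\,\partial_{ii}G(q).
\]
Summing over $i$ shows that $\nabla^2G(q)$ has trace at most $\frac{27}{128}B$. As this matrix is positive semidefinite,
\begin{equation}
\|\nabla^2G(q)\|\le B/4 .
\label{eq:hess}
\end{equation}

\bigskip\noindent
{\bf Concavity.}
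We have $\int f\,d\mu_r=(1-t)B+t\,G(r/t)$. Along a unit vector $u$, the first and second derivatives of $t$ are $\la r,u\ra$ and $1$. So the second derivative of $\int f\,d\mu_r$ along $u$ is
\[
-B+\big(G(q)-\la q,\nabla G(q)\ra\big)+\frac1t\,\la\tilde u,\nabla^2G(q)\,\tilde u\ra,
\qquad \tilde u=u-\frac{\la r,u\ra}{t}\,r .
\]
Since $|r|^2\le t$, we have $|\tilde u|\le1$. By convexity of $G$ and \eqref{eq:G0}, the middle term is at most $G(0)\le B/2$. By \eqref{eq:hess} and $t\ge\frac12$, the last term is at most $B/2$. The second derivative is therefore nonpositive, which proves the lemma.

\end{document}
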